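\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Positive Semidefinite Surrogates for Hyperbolic Gaussian Mean-Shift Weights: A Sharp Dimension Threshold at Small Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperbolic Gaussian Blurring Mean Shift (HypeGBMS) spends quadratic time on its matrix of Gaussian weights, and its authors suggest Nystr\"om and random features as a remedy. Such features replace the weights by a positive semidefinite matrix. In this work, we study the smallest entrywise error that a positive semidefinite matrix of any rank can guarantee on all datasets. Let $p\ge2$ be the dimension, $-\kappa$ the curvature and $\sigma$ the bandwidth, and put $t=\kappa\sigma^2$. As $t\to0$, the error has a sharp threshold at $pt=3$. Above the threshold, it lies between $0.15\,(t/3-1/p)$ and $0.22\,(t/3-1/p)$, up to $\OO(t^2)$. If $pt$ stays below a constant smaller than $3$, the error is $e^{-\Theta(1/t)}$. If $pt\to0$, and so in every fixed dimension, it equals $e^{-(\pi^2/2+o(1))/t}$. It was known that the hyperbolic Gaussian kernel is not positive definite, and these results measure by how much. The lower bounds do not apply to signed features or to neighbour search.
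\end{abstract}

\section{Introduction}\label{introduction}

Mean shift clusters a dataset by moving each point to a weighted average of its neighbours. It does not need the number of clusters in advance. Its cost lies in the weights, since $N$ points give $N^2$ of them in every iteration. In Euclidean space the Gaussian kernel is positive definite, so each weight is an inner product of feature vectors. Short approximate feature vectors \cite{williams,rahimi} then give a low-rank weight matrix, whose error can be made arbitrarily small by adding features.

Pratihar, Seal, Das and Chattopadhyay \cite{source} carried the blurring version of mean shift to the Poincar\'e ball of dimension $p$ and curvature $-\kappa$. Their algorithm, \textbf{HypeGBMS}, uses the weights
\begin{equation}\label{eq:weights}
w_{ij}=\exp\Big(-\frac{d_{\HH}^2(x_i,x_j)}{2\sigma^2}\Big)
\end{equation}
and takes $\OO(TN^2p)$ time for $T$ iterations. At the end of their complexity analysis, they propose to improve this bound by adapting the Nystr\"om method and random features to hyperbolic space.

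There is a limit to this improvement. A feature map $z$ produces the positive semidefinite (PSD) matrix $\langle z(x_i),z(x_j)\rangle$, while the matrix \eqref{eq:weights} need not be PSD \cite{feragen,dacosta}. Some error therefore remains however many features are used, even if they are fitted to the data. We call its worst-case value the \textbf{approximation floor} $\eps_p(t)$. It depends on the curvature and the bandwidth only through
\[
t=\kappa\sigma^2 .
\]
Knowing that the floor is positive does not tell us whether it matters. The kernel differs from a Euclidean Gaussian by terms of order $t$, so one might expect a floor of that order. We show that this is right in high dimension and far too pessimistic in low dimension.

\medskip\noindent
\textbf{Contributions.} We prove the following for $p\ge2$.
\begin{enumerate}
\item If $pt\ge3$ and $t\le1$, the floor lies between $0.15\,(t/3-1/p)$ and $0.22\,(t/3-1/p)$, up to $\OO(t^2)$. The lower bound needs only data within distance $1.6\,\sigma$ of one point (Theorem~\ref{thm:above}).
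\item For each $\beta<3$, if $pt\le\beta$ and $t$ is small enough, the floor is at most $e^{-c_\beta/t}$ with $c_\beta>0$. Thus $3$ is the exact threshold (Theorem~\ref{thm:below}).
\item If $pt\to0$, then $t\log\eps_p(t)\to-\pi^2/2$. The lower bound already holds in the hyperbolic plane. The floor is also bounded away from zero whenever $t$ is (Theorem~\ref{thm:exponent}).
\end{enumerate}
In summary, at small bandwidth the number $p\kappa\sigma^2$ decides whether positive semidefiniteness has a polynomial or an exponentially small cost.

\section{Related Works}\label{related}

The geodesic Gaussian kernel has been studied mainly through the question of exact positive definiteness. Feragen et al.\ \cite{feragen} and Jayasumana et al.\ \cite{jayasumana} showed that it is positive definite for all bandwidths only on flat spaces. Feragen and Hauberg \cite{openproblem} asked how often its sample matrices are positive definite nevertheless. The closest work to ours is that of Da Costa et al.\ \cite{dacosta}. They used the spherical transform to show that the kernel fails to be positive definite at every bandwidth on non-Euclidean symmetric spaces, with some low-dimensional cases treated numerically. We do not claim that qualitative conclusion as new. We know of no earlier matching bounds for the distance to the PSD kernels, or of an earlier threshold in the dimension.

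On the algorithmic side, Yu and De Sa \cite{yu} and Azangulov et al.\ \cite{azangulov} built random features for positive definite kernels on hyperbolic space from eigenfunctions of the Laplacian. Our bounds say how closely any such kernel can reproduce \eqref{eq:weights}. Indefinite kernels can also be factorised with signs \cite{oglic}, which lies outside our model.

Our proofs borrow several tools. The Abel transform and the operator that raises the dimension by two are classical \cite{koornwinder}. Multipliers that preserve the real zeros of a Fourier transform go back to P\'olya and de Bruijn \cite{debruijn}. We locate the first zero by adapting the barrier argument of Batson, Spielman and Srivastava \cite{bss}. Proposition~\ref{prop:mixture} is a local form of the saddle point method \cite{daniels}. We do not use the convergence or consistency results of \cite{source}.

\section{Preliminaries}\label{preliminaries}

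\subsection{Hyperbolic space}
Multiplying distances by $\sqrt\kappa$ turns the Poincar\'e ball into the space $\HH^p$ of curvature $-1$, with distance $d$. The weights become
\[
w_{ij}=K_t\big(d(x_i,x_j)\big),\qquad K_t(r)=e^{-r^2/(2t)} .
\]
We use the hyperboloid model. A point is $x=(x_0,\mathbf x)\in\RR\times\RR^p$ with $x_0=\sqrt{1+\|\mathbf x\|^2}$, and $\cosh d(x,y)=x_0y_0-\langle\mathbf x,\mathbf y\rangle$.

\subsection{Positive Definite Functions}
A function $G(r)$ is \emph{positive definite} on $\HH^p$ if every matrix $\big(G(d(x_i,x_j))\big)$ is PSD. This property is preserved by products and by mixtures with respect to finite positive measures. We need two classical families.

\medskip\noindent
\textbf{Powers of the hyperbolic cosine.} For every $a\ge0$, the function $(\cosh r)^{-a}$ is positive definite in every dimension \cite{faraut}. Indeed,
\[
(\cosh d(x,y))^{-a}=x_0^{-a}y_0^{-a}\big(1-\langle\mathbf x/x_0,\mathbf y/y_0\rangle\big)^{-a},
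\]
and the binomial series of the last factor has nonnegative coefficients.

\medskip\noindent
\textbf{Spherical functions.} Let $\varphi_{p,\mu}$ be the unique even analytic solution of
\begin{equation}\label{eq:ode}
\varphi''+(p-1)\coth r\;\varphi'+\mu\varphi=0,\qquad \varphi(0)=1 .
\end{equation}
For all $p\ge2$ and $\mu\ge0$, it is positive definite on $\HH^p$ \cite{flensted}. In particular, $|\varphi_{p,\mu}|\le1$ on the real line. We need an expansion that is uniform in the dimension.

\begin{proposition}\label{prop:expansion}
For every $M\ge1$ there are $r_M,C_M>0$ with the following property. If $0<s\le Mp$, then for complex $|r|\le r_M$ the function $\varphi=\varphi_{p,ps}$ satisfies
\[
\varphi(r)=\exp\Big(-s\Big[\frac{r^2}{2}+\frac{b_1r^4}{4}+R(r)\Big]\Big),
\qquad b_1=\frac{s-(p-1)/3}{p+2}.
\]
Here $R$ is even, holomorphic and real on the real axis, and $|R(r)|\le C_M|r|^6$. Moreover, $|\varphi'(r)/\varphi(r)|\le2s|r|$.
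\end{proposition}
\noindent The proof is given in the Appendix.

\section{The Approximation Floor of HypeGBMS}\label{floor}

We define
\begin{equation}\label{eq:floor}
\eps_p(t)=\sup_{N\ge1}\ \sup_{x_1,\dots,x_N\in\HH^p}\ \inf_{G\succeq0}\ \max_{i,j}\,|w_{ij}-G_{ij}| .
\end{equation}
The real PSD matrix $G$ may have any rank and may depend on the whole dataset. Clearly $\eps_p(t)\le1$. Since $\HH^p$ embeds isometrically in $\HH^{p+1}$, the floor is nondecreasing in $p$.

Each of our upper bounds comes from a single positive definite function $G$, through $\eps_p(t)\le\sup_{r\ge0}|K_t(r)-G(r)|$. For the lower bounds, given a finite complex measure $\nu$ on $\HH^p$ with total variation $\|\nu\|$, we consider the real number
\[
Q(\nu)=\iint K_t(d(x,y))\,d\nu(x)\,d\bar\nu(y).
\]

\begin{lemma}[Test measures]\label{lem:test}
Let $\nu\ne0$. For every $N$ there are $N$ points in the support of $\nu$, with repetitions allowed, such that every PSD matrix $G$ satisfies
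\[
\frac1{N^2}\sum_{i,j}|w_{ij}-G_{ij}|\ \ge\ -\frac{Q(\nu)}{\|\nu\|^2}-\frac2N .
\]
In particular, $\eps_p(t)\ge-Q(\nu)/\|\nu\|^2$.
\end{lemma}

\begin{proof}
Assume $\|\nu\|=1$ and write $d\nu=\zeta\,d|\nu|$ with $|\zeta|=1$. Draw $x_1,\dots,x_N$ independently from $|\nu|$, and put $\zeta_i=\zeta(x_i)$. Since $|Q(\nu)|\le1$,
\[
\mathbb E\,\frac1{N^2}\sum_{i,j}\zeta_i\bar\zeta_jw_{ij}=\frac1N+\Big(1-\frac1N\Big)Q(\nu)\le Q(\nu)+\frac2N .
\]
Fix a sample for which the sum is at most its expectation. Subtracting it from $N^{-2}\sum_{i,j}\zeta_i\bar\zeta_jG_{ij}\ge0$ gives the claim.
\end{proof}

Thus all our lower bounds hold for the average error as well as the maximum error.

\medskip\noindent
\textbf{Remark on Row Normalisation.} HypeGBMS uses the normalised weights $\bar w_{ij}=w_{ij}/\sum_kw_{ik}$, and this does not remove the floor. Suppose that a PSD matrix $G$ has positive row sums, and that its normalised entries equal $\bar w_{ij}$ up to a relative error $\eta<1$. Put $a_i=\sum_kG_{ik}/\sum_kw_{ik}$. By symmetry, both $G_{ij}/(a_iw_{ij})$ and $G_{ij}/(a_jw_{ij})$ lie in $[1-\eta,1+\eta]$, and so does their geometric mean. Hence the PSD matrix $G_{ij}/\sqrt{a_ia_j}$ is within $\eta$ of $w_{ij}$. No relative error below $\eps_p(t)$ can therefore be guaranteed on all datasets.

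\section{Error Analysis above the Threshold}\label{above}

\begin{theorem}\label{thm:above}
There is an absolute constant $C$ such that, for all $p\ge2$ and $0<t\le1$,
\[
0.15\,\gamma-Ct^2\ \le\ \eps_p(t)\ \le\ 0.22\,\gamma+Ct^2,
\qquad\text{where }\ \gamma=\max\Big\{\frac t3-\frac1p,\,0\Big\}.
\]
\end{theorem}

\begin{proof}
By enlarging $C$, we may assume that $t$ is small. We may also assume $p\ge3/t$. For smaller $p$ the lower bound is trivial, and the upper bound follows by monotonicity from the dimension $\lceil3/t\rceil$, where $\gamma\le t^2/9$. All implied constants below are absolute.

\medskip\noindent
\textbf{Step 1: A sphere and its centre.} Put $v=5/4$ and $a=\sqrt{2tv}$, so that $K_t(a)=e^{-v}$. Let $U_a$ be the uniform probability measure on the sphere of radius $a$ about a point $o$, and let $\nu=U_a-e^{-v}\delta_o$. Then
\[
Q(\nu)=\mathbb E\,K_t(D)-e^{-2v},
\]
where $D$ is the distance between two independent points drawn from $U_a$. If $\omega$ is the cosine of their angle at $o$, the law of cosines gives
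\begin{equation}\label{eq:chord}
\sinh^2(D/2)=\tfrac12(1-\omega)\sinh^2a .
\end{equation}
Hence $D^2=2a^2(1-\omega)+\frac13a^4(1-\omega^2)+\OO(a^6)$, and
\[
K_t(D)=e^{-2v}e^{2v\omega}\Big(1-\tfrac23tv^2(1-\omega^2)+\OO(t^2)\Big).
\]
The variable $\omega$ is symmetric, with $\mathbb E\,\omega^2=1/p$ and $\mathbb E\,\omega^4\le3/p^2$. As $1/p\le t/3$,
\[
Q(\nu)=e^{-2v}\Big(\frac{2v^2}p-\frac{2tv^2}3\Big)+\OO(t^2)=-2v^2e^{-2v}\gamma+\OO(t^2).
\]
Now $\|\nu\|=1+e^{-v}$ and $2v^2/(1+e^v)^2=0.1549\ldots$, so Lemma~\ref{lem:test} gives the lower bound.

\medskip\noindent
\textbf{Step 2: A surrogate at short distances.} Put $s=(1+1.6\gamma)/t$ and $\varphi=\varphi_{p,ps}$. The function $G=(1+0.2\gamma)\varphi$ is positive definite. Since $s\le p$, Proposition~\ref{prop:expansion} applies with $M=1$, and
\[
tb_1=\frac{st-(p-1)t/3}{p+2}=-\gamma+\OO(t^2).
\]
From now on write $r^2=2tv$ with $v$ variable, so that $K_t(r)=e^{-v}$. For $0\le v\le V:=3\log(1/t)$ we obtain
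\[
\varphi(r)=e^{-v+E},\qquad E=\gamma(v^2-1.6v)+\OO\big(t^2(v^2+v^3)\big).
\]
In this range $|E|\le1$, so $e^E=1+E+\OO(E^2)$. Since $(1+v)^6e^{-v}$ is bounded,
\[
G(r)-K_t(r)=\gamma\,(v^2-1.6v+0.2)\,e^{-v}+\OO(t^2).
\]
The function $(v^2-1.6v+0.2)e^{-v}$ equals $0.2$ at $v=0$ and tends to $0$ at infinity. Its critical points are $0.6$ and $3$, where its values are $-0.4e^{-0.6}=-0.2195\ldots$ and $4.4e^{-3}=0.2190\ldots$. Its modulus is therefore below $0.22$ on $[0,\infty)$.

\medskip\noindent
\textbf{Step 3: Long distances.} By \eqref{eq:ode},
\[
\frac{d}{dr}\Big(\varphi^2+\frac{\varphi'^2}{ps}\Big)=-\frac{2(p-1)\coth r}{ps}\,\varphi'^2\le0 .
\]
At $v=V$ we have $|\varphi|\le e\,t^3$ and $\varphi'^2/(ps)\le4r^2\varphi^2$. Hence $|\varphi|=\OO(t^3)$ for all $v\ge V$. There $K_t\le t^3$ as well, and the upper bound follows.
\end{proof}

\noindent
\textbf{Remark.} In the original units, the sphere in Step 1 has radius $\sqrt{2.5}\,\sigma<1.6\,\sigma$. The computation also explains the threshold. Curvature pushes points of the sphere apart and lowers their mean weight, which gives the term $t/3$. Fluctuations of the angle raise the mean weight, which gives the term $1/p$. For orientation, the best setting in the curvature ablation of \cite{source} is $\kappa=\sigma=0.6$, where $3/t$ is about $14$.

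\section{Error Analysis below the Threshold}\label{below}

Below the threshold, Theorem~\ref{thm:above} gives only $\OO(t^2)$, and a finer test might detect an error of some higher polynomial order. We show that none does. We divide $K_t$ by a spherical function and approximate the quotient by a positive mixture of powers of $\cosh r$. The second step uses the following statement.

\begin{proposition}\label{prop:mixture}
For every $M\ge1$ there are $\delta\in(0,1/M)$ and $c,n_0>0$ with the following property. Let $\chi$ be holomorphic on $|z|\le1/M$ and real on the real axis, with
\[
|\chi(z)-bz^2|\le M|z|^3\qquad\text{for some } b\in[1/M,M].
\]
Then for every real $n\ge n_0$ there is a finite positive measure $m$ on $[-1/M,1/M]$ such that
\[
\Big|e^{n\chi(u)}-\int e^{-n\xi u}\,dm(\xi)\Big|\le e^{-cn}\qquad(0\le u\le\delta).
\]
\end{proposition}
\noindent The proof is given in the Appendix.

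\begin{theorem}\label{thm:below}
For every $\beta\in(0,3)$ there are $c_\beta,t_\beta>0$ such that $\eps_p(t)\le e^{-c_\beta/t}$ whenever $pt\le\beta$ and $t\le t_\beta$.
\end{theorem}

\begin{proof}
By monotonicity we may take $p=\lfloor\beta/t\rfloor$. Since $\beta<3$, we can fix $\theta\in(0,1)$ with $\theta^2>\beta/3$. Put $s=\theta/t$ and $\varphi=\varphi_{p,ps}$. As $t\to0$, the ratio $s/p$ tends to $\theta/\beta$. So Proposition~\ref{prop:expansion} applies with constants independent of $t$, and $b_1\to\theta/\beta-1/3$.

Let $u=\log\cosh r$. Near zero, $r^2$ is a holomorphic function of $u$, with $r^2=2u+\frac23u^2+\OO(u^3)$. On a fixed disc about $u=0$ we therefore have
\[
K_t(r)=\varphi(r)\,e^{-(1-\theta)u/t}\,e^{\chi(u)/t},\qquad \chi(u)=bu^2+\OO(u^3),
\]
uniformly in $t$, where
\[
b=\theta b_1-\frac{1-\theta}3\ \longrightarrow\ \frac{\theta^2}\beta-\frac13>0 .
\]
For small $t$, Proposition~\ref{prop:mixture} thus applies to $\chi$ with $n=1/t$ and a fixed $M\ge2/(1-\theta)$. With the resulting measure $m$, define for all $r\ge0$
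\[
G(r)=\varphi(r)\int(\cosh r)^{-(1-\theta+\xi)/t}\,dm(\xi).
\]
On the support of $m$ we have $1-\theta+\xi\ge(1-\theta)/2>0$, so $G$ is positive definite on $\HH^p$.

If $u\le\delta$, then $|K_t-G|\le e^{-c/t}$, because $|\varphi|\le1$. The case $u=0$ also shows that $m$ has mass at most $2$. If $u\ge\delta$, it follows that $|G|\le2e^{-(1-\theta)\delta/(2t)}$, and $K_t\le e^{-\delta/t}$ since $r^2/2\ge u$. These bounds prove the theorem.
\end{proof}

\section{The Sharp Exponent in Low Dimension}\label{exponent}

We now determine the constant in the exponent when $pt\to0$. The value $\pi$ enters both bounds through the zero of $\sinh r$ at $r=i\pi$.

\subsection{Positivity of the Low Frequencies}

Define functions on $\RR$ by $A_0=K_t$ and $A_{j+1}(u)=\int_u^\infty A_j(r)\sinh r\,dr$. Each $A_j$ is smooth, even and positive, and decays faster than every exponential. Its Fourier transform
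\[
F_j(\lambda)=\int_\RR A_j(u)e^{i\lambda u}\,du
\]
is even, entire and real on the real axis, with $F_j(0)>0$. We have $F_0(\lambda)=\sqrt{2\pi t}\,e^{-t\lambda^2/2}$. Let $H_j$ be the Fourier transform of $A_j(u)\sinh(u)/u$. Integration by parts gives
\begin{equation}\label{eq:recursion}
F_{j+1}(\lambda)=\frac{F_j(\lambda-i)-F_j(\lambda+i)}{2i\lambda}=-\frac{H_j'(\lambda)}{\lambda}.
\end{equation}

\begin{lemma}[No zeros at low frequency]\label{lem:zeros}
Let $0<v<\pi$ and $h_v=1/v-\cot v$. Then $F_k(\lambda)>0$ for $0\le\lambda\le v/t-kh_v$.
\end{lemma}

\begin{proof}
The Laguerre--P\'olya class consists of the locally uniform limits in $\mathbb C$ of real polynomials with only real zeros. We use its standard properties \cite[Ch.~VIII]{levin}. It is closed under locally uniform limits, under $F\mapsto F'$, under $F\mapsto F+aF'$ for real $a$, and under division by $\lambda$ when $F(0)=0$. Let $\mathcal L$ be the set of its even members with $F(0)>0$. These have the form
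\[
F(\lambda)=F(0)\,e^{-a\lambda^2}\prod_n\big(1-\lambda^2/\lambda_n^2\big),\qquad a\ge0,\quad\lambda_n>0,\quad\sum_n\lambda_n^{-2}<\infty .
\]
So $g=-F'/F$ is an odd power series with nonnegative coefficients, which converges up to the first positive zero of $F$.

Call $F\in\mathcal L$ \emph{good at} $x\ge0$ if $F>0$ on $[0,x]$ and $g(x)\le v$. In that case $0\le g\le v$ and $F\ge F(0)e^{-vx}$ on $[0,x]$. Hence goodness passes to smaller $x$, and to locally uniform limits that are positive at $0$. The function $F_0$ is good at $v/t$. It suffices to show that if $F_j$ is good at $x\ge h_v$, then $F_{j+1}$ is good at $x-h_v$.

\medskip\noindent
\textbf{Step 1: One quadratic factor.} Let $q>v$ and $h=2v/(q^2-v^2)$. Suppose that $F$ is good at $y\ge h$. The function
\[
\tilde F=F-\frac{F''}{q^2}=F\,\frac{q^2-g^2+g'}{q^2}
\]
is positive on $[0,y]$. It is obtained by applying $1+q^{-1}\partial_\lambda$ and $1-q^{-1}\partial_\lambda$ to $F$, so it lies in $\mathcal L$. Since $g',g''\ge0$, on $[0,y]$ we have
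\[
-\frac{\tilde F'}{\tilde F}=g+\frac{2gg'-g''}{q^2-g^2+g'}\le g+hg' .
\]
By convexity, $g(y-h)+hg'(y-h)\le g(y)\le v$. Thus $\tilde F$ is good at $y-h$.

\medskip\noindent
\textbf{Step 2: The infinite product.} The operation in Step 1 multiplies the inverse Fourier transform by $1+u^2/q^2$. Apply it to $F_j$ with $q=\pi,2\pi,\dots$ in turn, and recall that
\[
\prod_{n\ge1}\Big(1+\frac{u^2}{n^2\pi^2}\Big)=\frac{\sinh u}u,\qquad\sum_{n\ge1}\frac{2v}{n^2\pi^2-v^2}=h_v .
\]
By dominated convergence, the resulting functions tend to $H_j$ locally uniformly. As $H_j(0)>0$, the function $H_j$ is good at $x-h_v$.

\medskip\noindent
\textbf{Step 3: The derivative.} Now let $g=-H_j'/H_j$. By \eqref{eq:recursion}, $F_{j+1}$ lies in $\mathcal L$ and equals $H_j\cdot g(\lambda)/\lambda$. On $[0,x-h_v]$ the factor $g(\lambda)/\lambda$ is nondecreasing, and it is positive at $0$ because $F_{j+1}(0)>0$. Therefore $F_{j+1}>0$ and $-F_{j+1}'/F_{j+1}\le g\le v$ on this interval.
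\end{proof}

\begin{lemma}[Discarding the high frequencies]\label{lem:upper}
Let $k\ge1$, $\alpha=kt$ and $0<v<\pi$, and suppose that $\alpha(h_v+2)\le v$. Then
\[
t\log\eps_{2k+1}(t)\le-\tfrac12\big(v-\alpha(h_v+2)\big)^2+\tfrac52\alpha^2+\alpha\log(1/\alpha).
\]
\end{lemma}

\begin{proof}
Let $S=-(\sinh r)^{-1}\,d/dr$, so that $SA_{j+1}=A_j$. In the variable $\tau=\cosh r$ we have $S=-d/d\tau$, and \eqref{eq:ode} reads $(\tau^2-1)\varphi_{\tau\tau}+p\tau\varphi_\tau+\mu\varphi=0$. Differentiating this equation shows that $S\varphi_{p,\mu}=(\mu/p)\,\varphi_{p+2,\mu+p}$. Also $\varphi_{1,\lambda^2}(r)=\cos\lambda r$.

Iterating the first identity in \eqref{eq:recursion} gives, for real $\lambda>0$,
\begin{equation}\label{eq:Fbound}
|F_k(\lambda)|\le\lambda^{-k}\max_{|y|\le k}|F_0(\lambda+iy)|=\lambda^{-k}\sqrt{2\pi t}\;e^{tk^2/2-t\lambda^2/2}.
\end{equation}
We may therefore apply $S^k$ under the integral in $A_k(r)=\pi^{-1}\int_0^\infty F_k(\lambda)\cos\lambda r\,d\lambda$. The result is
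\[
K_t(r)=\frac1\pi\int_0^\infty F_k(\lambda)\,P_k(\lambda)\,\varphi_{2k+1,\lambda^2+k^2}(r)\,d\lambda,
\qquad P_k(\lambda)=\prod_{j=0}^{k-1}\frac{\lambda^2+j^2}{2j+1}.
\]
Put $x=v/t-kh_v$, which is at least $2k$ by assumption. By Lemma~\ref{lem:zeros}, the integral over $[0,x]$ is a positive definite function on $\HH^{2k+1}$. For $\lambda\ge x$,
\[
\lambda^{-k}P_k(\lambda)\le\frac{(2\lambda)^k}{k!}\le\alpha^{-k}e^{2\alpha\lambda}.
\]
Using this bound, \eqref{eq:Fbound} and $|\varphi|\le1$ on the remaining integral, we obtain
\[
\eps_{2k+1}(t)\le\alpha^{-k}e^{5tk^2/2}\,\frac{\sqrt{2\pi t}}\pi\int_x^\infty e^{-t(\lambda-2k)^2/2}\,d\lambda
\le\alpha^{-k}e^{5tk^2/2}\,e^{-t(x-2k)^2/2}.
\]
Taking logarithms gives the claim.
\end{proof}

\subsection{An Obstruction in the Hyperbolic Plane}

For the matching lower bound we place the same rapid oscillation on a geodesic and on a nearby equidistant curve. On the geodesic the kernel is an ordinary Gaussian, so the oscillation has very little energy. Its interaction with the second curve is governed by a pole at $i\pi$, and is larger than the Cauchy--Schwarz inequality would allow for a PSD kernel.

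\begin{lemma}[Two parallel curves]\label{lem:lower}
For every $\ell\in(\pi,2\pi)$ there is $\xi_0$ such that, for all $t>0$ and $\xi\ge\max\{\xi_0,\,t,\,\ell/t\}$,
\[
\eps_2(t)\ge\xi^{-16}\,E,\qquad\text{where }\ E=e^{\pi^2/(2t)-\pi\xi}.
\]
\end{lemma}

\begin{proof}
Throughout, $\xi_0\ge16$ is taken large in terms of $\ell$ alone. The map $\cosh$ sends the strip $|\im r|<\pi$ onto $\Omega=\mathbb C\setminus(-\infty,-1]$, and identifies only $r$ with $-r$. So $f(\cosh r)=e^{-r^2/(2t)}$ defines a holomorphic function on $\Omega$, and $|f|\le e^{\pi^2/(2t)}$. Put $\rho=1/(24\xi^2)$. For complex $|z|,|z'|\le\rho$, define
\[
I(z,z')=\int_\RR f\big((1+z)\cosh s-z'\big)\,e^{i\xi s-s^2/2}\,ds .
\]

\noindent
\textbf{Step 1: A uniform bound.} We claim that the argument of $f$ lies in $\Omega$ whenever $s=x+iy$ with $0\le y\le\pi-1/\xi$. Suppose instead that it equals $-q$ with $q\ge1$. Then $w=\cosh s$ has the form $-q(1+\zeta)$ with $|\zeta|\le4\rho$. We have $\re w=\cosh x\cos y$ and
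\[
2\cosh x=|w-1|+|w+1|\le2q(1+|\zeta|).
\]
Hence
\[
\cos y\le-\frac{1-|\zeta|}{1+|\zeta|}\le-1+8\rho<-\cos(1/\xi),
\]
which is a contradiction. It follows that $I$ is holomorphic, and that the path may be moved to $\im s=\pi-1/\xi$. This gives
\begin{equation}\label{eq:Ibound}
|I(z,z')|\le C_0E,\qquad C_0=\sqrt{2\pi}\,e^{1+\pi^2/2}.
\end{equation}

\noindent
\textbf{Step 2: The pole.} Let $\Phi(s)=e^{-s^2/(2t)+i\xi s-s^2/2}$. Then
\[
I(0,0)=\int_\RR\Phi(s)\,ds,\qquad J:=\partial_zI(0,0)=-\frac1t\int_\RR s\coth s\;\Phi(s)\,ds .
\]
Move both paths to $\im s=\ell$. The two integrals along that line are $\OO_\ell(E')$, where $E'=e^{\ell^2/(2t)-\ell\xi}$. Since $1/t\le\xi/\ell$,
\[
\frac{E'}{E}=\exp\Big(-(\ell-\pi)\Big(\xi-\frac{\ell+\pi}{2t}\Big)\Big)\le\exp\Big(-\frac{(\ell-\pi)^2}{2\ell}\,\xi\Big).
\]
The first integrand is entire. The second has one pole between the lines, at $i\pi$, with residue $i\pi\Phi(i\pi)=i\pi e^{\pi^2/2}E$. Thus $tJ=2\pi^2e^{\pi^2/2}E+\OO_\ell(E')$. By evenness, $J$ is real, and so is $I$ at real arguments. As $t\le\xi$, we conclude that
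\[
|I(0,0)|\le\xi^{-16}E,\qquad J\ge2E/\xi .
\]
Take $z=\xi^{-6}$, so that $3z\le\rho$. Cauchy's estimates and \eqref{eq:Ibound} give
\begin{equation}\label{eq:cross}
I(z,0)\ge I(0,0)+zJ-2C_0E\,(z/\rho)^2\ge\xi^{-7}E .
\end{equation}

\noindent
\textbf{Step 3: The test measure.} The points $X(s,h)=(\cosh h\cosh s,\ \cosh h\sinh s,\ \sinh h)$ of $\HH^2$ satisfy
\[
\cosh d\big(X(s,h),X(s',h')\big)=\cosh h\cosh h'\cosh(s-s')-\sinh h\sinh h' .
\]
Let $\nu_h$ be the image of $(2/\pi)^{1/4}e^{i\xi s-s^2}ds$ under $s\mapsto X(s,h)$. Its total variation is $(2\pi)^{1/4}<2$. Choose $h$ with $\cosh h=1+z$, so that $\sinh^2h\le3z\le\rho$. Put $\nu=\nu_0-\xi^{-8}\nu_h$. Integrating first with $s-s'$ fixed, we find
\[
Q(\nu)=I(0,0)-2\xi^{-8}I(z,0)+\xi^{-16}I(\sinh^2h,\sinh^2h).
\]
By \eqref{eq:Ibound} and \eqref{eq:cross},
\[
Q(\nu)\le\big((1+C_0)\xi^{-16}-2\xi^{-15}\big)E\le-\xi^{-15}E .
\]
Since $\|\nu\|^2\le16\le\xi$, Lemma~\ref{lem:test} finishes the proof.
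\end{proof}

\subsection{The Exponent}

\begin{theorem}\label{thm:exponent}
The following hold for dimensions $p\ge2$.
\begin{enumerate}
\item As $t\to0$, we have $\eps_p(t)\ge e^{-(\pi^2/2+o(1))/t}$, uniformly in $p$.
\item Along any sequence of pairs $(p,t)$ with $pt\to0$, we have $t\log\eps_p(t)\to-\pi^2/2$.
\item For every $t_0>0$, the infimum of $\eps_p(t)$ over $p\ge2$ and $t\ge t_0$ is positive. Moreover, $\liminf_{t\to\infty}\eps_2(t)>0.09$.
\end{enumerate}
\end{theorem}

\begin{proof}
Recall that $\eps_p\ge\eps_2$. Lemma~\ref{lem:lower} with $\xi=\ell/t$ gives $\liminf_{t\to0}t\log\eps_2(t)\ge\pi^2/2-\pi\ell$. Letting $\ell$ decrease to $\pi$ proves the first claim.

For the second, note that $t\to0$, and take $k=\lfloor p/2\rfloor$. Then $p\le2k+1$ and $\alpha=kt\to0$. Lemma~\ref{lem:upper} gives $\limsup t\log\eps_p(t)\le-v^2/2$ for every $v<\pi$. Let $v$ increase to $\pi$ and use the first claim.

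For the third, choose $a$ with $K_t(a)=0.6$ and take $\nu=U_a-\frac12\delta_o$ in $\HH^2$, in the notation of Theorem~\ref{thm:above}. As $t\to\infty$ we have $a\to\infty$, and \eqref{eq:chord} gives $D/a\to2$ for every $\omega\ne1$. By dominated convergence,
\[
-\frac{Q(\nu)}{\|\nu\|^2}\ \longrightarrow\ \frac{0.6-0.6^4-0.25}{2.25}>0.09 .
\]
This covers all $t$ above some $t_1$. On $[t_0,t_1]$, apply Lemma~\ref{lem:lower} with one fixed $\ell$ and one fixed large $\xi$.
\end{proof}

Together with Theorem~\ref{thm:below}, the first claim shows that $\eps_p(t)=e^{-\Theta(1/t)}$ as $t\to0$ with $pt\le\beta$, for each fixed $\beta<3$.

\section{Conclusion \& Future Works}\label{conclusion}

We have bounded from both sides the accuracy that PSD surrogates can reach for the weights of HypeGBMS. Let $\kappa\sigma^2$ tend to zero. If $p\kappa\sigma^2$ stays above a constant larger than $3$, the optimal error has order $\kappa\sigma^2$, and no number of features reduces it. If $p\kappa\sigma^2$ stays below a constant smaller than $3$, one isometry-invariant positive definite kernel reproduces all the weights with exponentially small error.

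We have not determined the exponent when $pt$ tends to a limit in $(0,3)$, the leading constant above the threshold, or the exact order of the floor at $pt=3$. Our upper bounds concern the accuracy of the weights. They do not give a running time for computing features, or a guarantee on the final clusters. Obtaining these for the surrogates built here is a natural next step.

\appendix
\section{Appendix}
This Appendix contains the proofs of Propositions~\ref{prop:expansion} and~\ref{prop:mixture}.

\subsection{Expansion of the spherical functions}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
For $\mu=ps$, the substitution $w=-\varphi'/\varphi$ turns \eqref{eq:ode} into
\[
w'+(p-1)\coth r\;w=ps+w^2 .
\]
Write $r\coth r=1+\sum_{j\ge1}c_jr^{2j}$. Here $c_1=1/3$ and $|c_j|=2\zeta(2j)/\pi^{2j}\le1$, where $\zeta$ is the Riemann zeta function. The series $w=s\sum_{n\ge0}b_nr^{2n+1}$ is a formal solution exactly when $b_0=1$ and
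\[
(p+2n)\,b_n=s\sum_{i+j=n-1}b_ib_j-(p-1)\sum_{j=1}^nc_jb_{n-j}\qquad(n\ge1).
\]
The case $n=1$ gives the stated value of $b_1$. Since $s\le Mp$,
\[
|b_n|\le M\sum_{i+j=n-1}|b_i||b_j|+\sum_{i<n}|b_i| .
\]
Let $B_0=1$ and $B_n=(M+1)\sum_{i+j=n-1}B_iB_j$. Every $B_n$ is at least $1$, so induction gives $|b_n|\le B_n$. The number $B_n$ is $(M+1)^n$ times the $n$th Catalan number, so $B_n\le(4M+4)^n$.

Put $r_M=(8M+8)^{-1/2}$. For $|r|\le r_M$ the series converges and $|w|\le2s|r|$. The function $\exp(-\int_0^rw)$ is an even analytic solution of \eqref{eq:ode}, and therefore equals $\varphi$. The remainder is $R(r)=\sum_{n\ge2}b_nr^{2n+2}/(2n+2)$, which has the required properties with $C_M=(4M+4)^2$.
\end{proof}

\subsection{Approximation by positive mixtures of exponentials}

\begin{proof}[Proof of Proposition~\ref{prop:mixture}]
All constants depend only on $M$. By Cauchy's estimates, we can choose $0<\rho\le1/(4M^2)$ so that
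\begin{equation}\label{eq:square}
|\chi''-2b|\le b\quad\text{and}\quad\chi'''=\OO(1)\qquad\text{on the square }|\re z|,|\im z|\le\rho .
\end{equation}
Put $\eta=b\rho/8\le1/M$ and $\delta=\rho/100$. For $|\xi|\le\eta$, define
\[
m(\xi)=\frac n{2\pi i}\int_{-i\rho}^{i\rho}e^{n(\chi(z)+\xi z)}\,dz .
\]
This function is continuous, and it is real because $\chi(\bar z)=\overline{\chi(z)}$. We show that $m(\xi)\,d\xi$ on $[-\eta,\eta]$ is the required measure.

\medskip\noindent
\textbf{Step 1: Positivity.} We have $\chi'(0)=0$ and $\chi''\ge b$ on $[-\rho,\rho]$. So there is a real $x_0$ with $\chi'(x_0)=-\xi$ and $|x_0|\le\rho/8$. Let $\Lambda(z)=\chi(z)-\chi(x_0)+\xi(z-x_0)$. Taylor's formula at $x_0$ and \eqref{eq:square} give, on the square,
\begin{equation}\label{eq:saddle}
\re\Lambda(x+iy)\le\tfrac32b\,(x-x_0)^2-\tfrac12b\,y^2 .
\end{equation}
Up to a positive factor, $m(\xi)$ equals $i^{-1}\int_{-i\rho}^{i\rho}e^{n\Lambda}\,dz$. Replace the path by the segment on $\re z=x_0$, joined to $\pm i\rho$ by horizontal segments. By \eqref{eq:saddle}, the horizontal segments contribute $\OO(e^{-nb\rho^2/4})$. On the vertical segment,
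\[
\big|e^{n\Lambda(x_0+iy)}-e^{-n\chi''(x_0)y^2/2}\big|=\OO\big(n|y|^3e^{-nby^2/2}\big).
\]
Its contribution is therefore $\sqrt{2\pi/(n\chi''(x_0))}+\OO(1/n)$. Hence $m(\xi)>0$ for all $|\xi|\le\eta$ once $n$ is large.

\medskip\noindent
\textbf{Step 2: Accuracy.} For $0<u\le\delta$, integrating first in $\xi$ gives
\[
\int_{-\eta}^\eta e^{-n\xi u}m(\xi)\,d\xi
=\frac1{2\pi i}\int_{-i\rho}^{i\rho}\frac{e^{n\chi(z)+n\eta(z-u)}}{z-u}\,dz
-\frac1{2\pi i}\int_{-i\rho}^{i\rho}\frac{e^{n\chi(z)-n\eta(z-u)}}{z-u}\,dz .
\]
Move the first path to $\re z=-2\delta$ and the second to $\re z=2\delta$, again keeping the endpoints by horizontal segments. The second path crosses the pole at $u$, which contributes $e^{n\chi(u)}$.

On the new paths $|z-u|\ge\delta$. The case $\xi=0$ of \eqref{eq:saddle} gives $\re\chi(x+iy)\le6b\delta^2-by^2/2$ there, and $\eta\delta=12.5\,b\delta^2$. So the real part of each exponent is at most $n(6b\delta^2-\eta\delta)$ on the vertical segments, and at most $n(6b\delta^2-b\rho^2/2+\eta\delta)$ on the horizontal ones. Both quantities are below $-6nb\delta^2$. The error is thus $\OO(e^{-6nb\delta^2})$, and the case $u=0$ follows by continuity. The proposition holds with $c=\delta^2/M$ and $n_0$ large.
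\end{proof}

\end{document}
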